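# Tight Welfare and Menu-Size Guarantees for Two-Sided Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform posts qualities with consumer prices and provider wages, and the induced supply must cover the induced demand. Liu, Ma and Xiao (2026) proved that, with separable preferences and monotone hazard rates (MHR), a profit-optimal menu keeps a $1/(e-1)$ fraction of optimal welfare. We strengthen this theorem in three respects at once. We allow nonseparable single-crossing preferences. We require only that marginal surplus satisfy a concavity condition of some order $\alpha>0$, which in their model follows from MHR with $\alpha=1$. And we cover every menu earning a fraction $\eta$ of optimal profit. We find the tight welfare ratio for all $\alpha$ and $\eta$. For separable costs proportional to $q^\rho$, with $\rho\ge2$ and a slack quality cap, we prove a tight ratio $1/\rho$ with no regularity condition.

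For separable instances, we then determine the exact worst-case profit of the best menu with $m$ qualities, as a function of normalized optimal profit. As a consequence, the known profit fraction $1-\Lambda/m$ improves to $1-\ln(1+\Lambda)/m$, where $\Lambda$ is the mean value of the top quality divided by optimal profit. The loss is $O(1/m^2)$ when marginal costs have bounded ratio. Finally, given a scalar profit oracle, a faster algorithm more than halves the known $1/m$ profit error and, under MHR, raises the accompanying welfare factor from $1/e$ to $1/(e-1)$.

## 1 Introduction

A ride-hailing platform that offers a premium tier has to find riders who will pay for it and drivers who will provide it. Both groups hold private information, so the platform screens two populations whose choices must fit together.

Liu, Ma and Xiao (2026), henceforth LMX, model this problem with separable preferences. Quality $q\in[0,\bar q]$ is worth $\theta q$ to a consumer and costs $\mu c(q)$ to a provider. They convexify $c$, optimize each quality increment separately, and deduce that profit maximization keeps $1/(e-1)$ of optimal welfare under MHR. The argument needs a single cost curve and an exact optimum. For the menus with $m$ qualities that they compute, the welfare factor falls to $1/e$, and both guarantees carry an error $\bar q\,\mathbb E[\theta]/m$ that can far exceed the optimal profit. This leaves two questions:

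(1) *How efficient is profit maximization when preferences are not separable, types are not MHR, or the menu is only nearly optimal?*

(2) *What is the exact cost of a limit on menu size, and can a short menu keep the welfare factor of the unrestricted optimum?*

### 1.1 Our contribution and techniques

We illustrate the results on one market.

**Example 1.1.** Qualities lie in $[0,1]$, both types are uniform on $[0,1]$, and $c(q)=q+500q^2$. Optimal profit is $\mathrm{OPT}=\ln(501)/4000$.

**Efficiency of profit maximization.** Our main result (Theorem 3.1) concerns single-crossing markets whose marginal surplus is $\alpha$-concave (Definition 3.1). It gives the tight welfare ratio $\Gamma_\alpha(\eta)$ of menus that earn a fraction $\eta$ of optimal profit. At the optimum,
$$\Gamma_\alpha(1)=\frac1{\alpha^{1/(\alpha-1)}-1/\alpha}.$$
This equals $1/2$, $1/(e-1)$ and $2/3$ at $\alpha=1/2$, $1$ and $2$. The theorem of LMX is the separable case with $\alpha=\eta=1$. For $\alpha=1$ and $\eta=0.99$ the ratio is about $0.533$, while their results give $\eta/e\approx0.364$.

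The proof does not characterize optimal menus. It combines the trade of a given menu linearly with efficient trade, and shows that the result is much more profitable unless the given menu is already fairly efficient. A second argument removes all regularity assumptions for separable costs proportional to $q^\rho$, with $\rho\ge2$ and a slack quality cap (Theorem 3.3).

**Example 1.1** (cont.)**.** Uniform types give $\alpha=2$, so every feasible menu earning 90% of optimal profit keeps more than half of optimal welfare. This remains true if the marginal value $\theta$ is replaced by the nonseparable $\ln(1+q\theta)$.

**Limited menus and computation.** For separable instances, Theorem 4.1 gives the exact worst-case profit with $m$ qualities at every level of normalized optimal profit. Let $\Lambda=\bar q\,\mathbb E[\theta]/\mathrm{OPT}$. The fraction $1-\Lambda/m$ guaranteed by LMX improves to $1-\ln(1+\Lambda)/m$. Under MHR, the same menu keeps a fraction $(1-e\ln(1+\Lambda)/m)/(e-1)$ of optimal welfare. We use a randomly shifted quality grid whose spacing solves a renewal equation.

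If convexified marginal costs vary by a factor of at most $H$, the worst-case normalized profit loss is $\Theta(\min\{1/m,\ln H/m^2\})$ (Theorem 4.4). Finally, in the oracle model of LMX, Theorem 4.5 improves the profit error and the welfare factor of their algorithm. Its running time is linear rather than quadratic in the inverse accuracy.

**Example 1.1** (cont.)**.** To guarantee 90% of optimal profit, the bound of LMX needs 3218 qualities, and Corollary 4.2 needs 58. For 99.9%, their bound needs over 320,000, and Theorem 4.4 needs 1055.

### 1.2 Related work

We build on LMX, whose model adds privately informed providers to that of Mussa and Rosen (1978). Pricing quality increments one at a time is the demand-profile method (Wilson, 1993).

**Profit and gains from trade.** For one product with constant marginal cost, Anderson and Renault (2003) bound deadweight loss relative to profit under generalized concavity of demand. In that setting, the constant $\Gamma_\alpha(1)$ follows from their bound. Fei (2022) proves the tight factor $e-1$ for seller pricing against an MHR buyer. Strong regularity was introduced by Cole and Roughgarden (2014). Our contribution is the tight ratio for nonseparable screening and for approximate optima. Our key inequality extends the rescaling argument in Lemma 5.3 of LMX, and resembles the smoothness inequalities of Roughgarden (2015).

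Bergemann, Heumann and Morris (2023) give distribution-free surplus bounds for one-sided screening with power costs. The constant $1/\rho$ and the truncated Pareto example come from that setting. Theorem 3.3 shows that private provider costs do not lower this constant.

**Limited menus.** Bergemann, Yeh and Zhang (2021) establish the rate $1/m^2$ in one-sided nonlinear pricing. Our bounds are uniform over both type distributions, and they locate the transition from $1/m$ to $1/m^2$.

Random shifting is a standard device, which Jin and Li (2026) apply to price lists with limited inventory. With one quality and parameter $\lambda=1$, our grid is the minimax-regret price distribution of Bergemann and Schlag (2008). A renewal equation also arises in randomized bidding with few bids (arXiv:2612.22215).

## 2 Preliminaries

**Provider and consumer types.** There is a unit mass of consumers with types $\theta\sim F$ on $[\underline\theta,\bar\theta]$ and a unit mass of providers with types $\mu\sim G$ on $[\underline\mu,\bar\mu]$. The supports are bounded and nonnegative. Both distributions have densities and are strictly increasing on their supports. Quality $q\in[0,\bar q]$ has value and cost
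$$V(q,\theta)=\int_0^q v(s,\theta)\,ds,\qquad C(q,\mu)=\int_0^q k(s,\mu)\,ds .$$
The marginals $v,k\ge0$ are integrable in quality, and continuous and nondecreasing in type. We assume *single crossing*: for $q<q'$, the increments $V(q',\theta)-V(q,\theta)$ and $C(q',\mu)-C(q,\mu)$ are strictly increasing in type.

An instance is *separable* if $V=\theta q$ and $C=\mu c(q)$, with $c$ absolutely continuous and strictly increasing and $c(0)=0$. These are the instances of LMX.

**Menus and objectives.** A menu $M$ posts a set of qualities with nonnegative prices and wages, including quality $0$ at zero transfers. Utilities are quasilinear, and we consider menus in which every type has a best offer. Let $\mathcal D(q)$ and $\mathcal S(q)$ be the masses of consumers and providers choosing quality at least $q$. The menu is *feasible* if $\mathcal D\le\mathcal S$, and *strictly matched* if $\mathcal D=\mathcal S$.

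Profit $\Pi(M)$ is payments minus wages, and welfare $W(M)$ is values minus costs. Their suprema over feasible menus are $\mathrm{OPT}$ and $W^*$. Traders can opt out, so $\Pi(M)\le W(M)$.

**Trading distributions.** A *trading distribution* is a nonincreasing left-continuous function $z:(0,\bar q]\to[0,1]$. It is *supported on* a finite set $T$ if it is constant between consecutive points of $T\cup\{0\}$ and vanishes above $\max T$. The *marginal surplus*
$$J_q(y)=v\big(q,F^{-1}(1-y)\big)-k\big(q,G^{-1}(y)\big)$$
is continuous and nonincreasing in the trading mass $y$. Define
$$\Pi(z)=\int_0^{\bar q}z(q)J_q(z(q))\,dq,\qquad W(z)=\int_0^{\bar q}\int_0^{z(q)}J_q(u)\,du\,dq .$$

**Lemma 2.1.** *(i) Every trading distribution $z$ is induced by a strictly matched menu with profit $\Pi(z)$ and welfare $W(z)$. If $z$ is supported on $T$, it suffices to post $T\cup\{0\}$.*

*(ii) For every feasible menu $M$ with demand $\mathcal D$, there is $\Delta\ge0$ such that $W(M)=W(\mathcal D)-\Delta$ and $\Pi(M)\le\Pi(\mathcal D)-\Delta$.*

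Thus $\mathrm{OPT}=\sup_z\Pi(z)$ and $W^*=\sup_zW(z)$. The proof is standard and is given in Appendix A.

**Separable instances.** Write
$$a(y)=yF^{-1}(1-y),\quad b(y)=yG^{-1}(y),\quad A(y)=\int_0^yF^{-1}(1-u)\,du,\quad B(y)=\int_0^yG^{-1}(u)\,du .$$
For a slope $\kappa\ge0$, let
$$R(\kappa)=\max_{y\in[0,1]}\{a(y)-\kappa b(y)\},\qquad \Omega(\kappa)=\max_{y\in[0,1]}\{A(y)-\kappa B(y)\},$$
and let $Z(\kappa)$ be the largest maximizer in the first problem. The monopoly revenue is $\mathrm{Rev}=R(0)\le\Omega(0)=\mathbb E[\theta]$.

Let $\underline c$ be the greatest convex minorant of $c$, with left derivative $\underline c'$ on $(0,\bar q)$. The *contacts* are the qualities where $\underline c=c$. They form a closed set containing $0$ and $\bar q$, and $\underline c$ is affine on each complementary interval. We use the following result.

**Theorem 2.2** (LMX, Theorem 3.3, its proof, and Lemma A.1)**.** *In a separable instance, the largest maximizers defining $R(\kappa)$ and $\Omega(\kappa)$ are nonincreasing in $\kappa>0$. Evaluated at $\underline c'(q)$, they agree almost everywhere with trading distributions $z^\Pi$ and $z^W$ that maximize profit and welfare. Moreover,*
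$$\mathrm{OPT}=\int_0^{\bar q}R(\underline c'(q))\,dq,\qquad W^*=\int_0^{\bar q}\Omega(\underline c'(q))\,dq .$$

## 3 Efficiency of Profit Maximization

We first bound the welfare loss under a condition on marginal surplus. We then replace that condition by one on the technology.

### 3.1 A tight guarantee for approximately optimal menus

For $\alpha>0$ let
$$\ell_\alpha(y)=\frac{y^{\alpha-1}-1}{\alpha-1},\qquad e_\alpha=\alpha^{1/(\alpha-1)},$$
with $\ell_1=\ln$ and $e_1=e$.

**Definition 3.1.** An instance is *$\alpha$-concave* if, for almost every $q$, $J_q(y)$ is a concave function of $\ell_\alpha(y)$ for $y\in(0,1]$. The types are *$\alpha$-strongly regular* if $\ell_\alpha(1-F)$ and $\ell_\alpha(G)$ are concave on the interiors of the supports.

MHR on both sides, as defined by LMX, gives $1$-strong regularity. For smooth distributions, $\alpha$-strong regularity says that virtual values and virtual costs have slope at least $\alpha$.

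Under $\alpha$-strong regularity, $F^{-1}(1-y)$ is concave and $G^{-1}(y)$ is convex in $\ell_\alpha(y)$. The instance is then $\alpha$-concave whenever $v$ is concave in $\theta$ and $k$ is convex in $\mu$. This includes the separable case.

For $\eta\in(0,1]$, let $t\in(0,1]$ be the unique solution of $t\,(1-\ell_\alpha(t))=\eta$, and set
$$\Gamma_\alpha(\eta)=\frac{\eta}{e_\alpha-t^\alpha/\alpha},\qquad \Gamma_\alpha=\Gamma_\alpha(1)=\frac1{e_\alpha-1/\alpha}.$$

**Theorem 3.1.** *In an $\alpha$-concave instance, every feasible menu $M$ with $\Pi(M)\ge\eta\,\mathrm{OPT}$ satisfies*
$$W(M)\ge\Gamma_\alpha(\eta)\,W^* .$$
*For each $\alpha>0$ and $\eta\in(0,1]$ the constant is best possible, even among separable instances with $\alpha$-strongly regular types.*

As $\alpha\to0$, we have $\Gamma_\alpha\sim1/\ln(1/\alpha)$. The guarantee thus decays slowly toward the regular case, where LMX show that no positive constant exists.

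The proof, in Appendix B.2, rests on the next lemma. For $\eta<1$ put
$$P(u)=1-\ell_\alpha(u),\qquad D=\int_t^{e_\alpha}P(u)\,du,\qquad \gamma=\frac{t^{\alpha-1}}{-\alpha\,\ell_\alpha(t)}>0,\qquad K=D+(1+\gamma)\eta .$$

**Lemma 3.2.** *Let $J:[0,1]\to\mathbb R$ be continuous, nonincreasing, and concave in $\ell_\alpha$. For $x,y\in[0,1]$, the mass $\bar y=(x+\gamma y)/K$ lies in $[0,1)$, and*
$$\int_y^xJ(u)\,du+(1+\gamma)\,yJ(y)\le K\,\bar yJ(\bar y). \tag{1}$$

The mass $\bar y$ is increasing in $x$ and $y$ and does not depend on $J$. Applied at every quality, it turns two trading distributions into a third. This is why no ironing is needed.

### 3.2 A guarantee without regularity

The negative example of LMX has linear cost. A curved technology can take the place of regularity.

**Theorem 3.3.** *Consider a separable instance with $c(q)=q^\rho/\rho$, $\rho\ge2$, whose quality cap is slack: $\bar\theta<\underline\mu\,c'(\bar q)$. With no further condition on $F$ and $G$, every profit-optimal menu has welfare at least $W^*/\rho$. The constant is best possible.*

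The proof, in Appendix B.3, uses two deviations from the optimum. One scales all qualities down, and the other adds a small multiple of the efficient qualities.

## 4 Limited Menus and Computation

All instances in this section are separable. Let $\mathrm{OPT}_m$ be the supremum of profit over feasible menus with at most $m\ge1$ positive qualities.

For a finite set $T\subset(0,\bar q]$, define a menu $M_T$ as follows. Take the lower convex hull of the points $(q,c(q))$, $q\in T\cup\{0\}$. Assign mass $Z(\kappa)$ to each edge of slope $\kappa$, and implement the resulting step function by Lemma 2.1.

### 4.1 The exact cost of a size limit

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. For $\lambda>0$ define
$$N_\lambda(t)=\sum_{n\ge0}\lambda^n\Pr[U_1+\dots+U_n\le t].$$
The number $N_1(m)$ is the expected number of draws until the sum exceeds $m$. Thus $N_1(1)=e$ and $N_1(2)=e^2-e$, and Wald's identity gives $N_1(m)>2m$.

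**Theorem 4.1.** *For every separable instance, $m\ge1$ and $\lambda>0$, some strictly matched menu $M$ with at most $m$ positive qualities satisfies*
$$\Pi(M)\ge\frac1\lambda\Big(\mathrm{OPT}-\frac{\bar q\,\mathrm{Rev}}{N_\lambda(m)}\Big). \tag{2}$$
*If $\lambda\ge1$ and the types are $\alpha$-strongly regular, the same menu satisfies*
$$W(M)\ge\Gamma_\alpha\Big[W^*-\frac e\lambda\Big((\lambda-1)W^*+\frac{\bar q\,\mathbb E[\theta]}{N_\lambda(m)}\Big)\Big]. \tag{3}$$

*The profit bound is exact. For every $m$, every $x\in(0,1)$ and every $F$, there is a sequence of instances with convex costs and MHR providers along which*
$$\frac{\mathrm{OPT}}{\bar q\,\mathrm{Rev}}\to x,\qquad \frac{\mathrm{OPT}_m}{\bar q\,\mathrm{Rev}}\to\max_{\lambda>0}\frac1\lambda\Big(x-\frac1{N_\lambda(m)}\Big).$$

Tuning $\lambda$ to the instance makes both guarantees multiplicative.

**Corollary 4.2.** *In a separable instance with $\mathrm{OPT}>0$, let $\Lambda=\bar q\,\mathbb E[\theta]/\mathrm{OPT}$. Some strictly matched menu with at most $m$ positive qualities earns at least $(1-\ln(1+\Lambda)/m)\,\mathrm{OPT}$. If the types are $\alpha$-strongly regular, its welfare is at least $\Gamma_\alpha(1-e\ln(1+\Lambda)/m)\,W^*$.*

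The proofs, in Appendix C.3, use the grids
$$T_u=\Big\{\bar q\,\frac{N_\lambda(u+i)}{N_\lambda(m)}:\ i=0,\dots,m-1\Big\},\qquad u\in(0,1).$$
Write $\lfloor q\rfloor_T$ for the largest element of $T\cup\{0\}$ not exceeding $q$.

**Lemma 4.3.** *Let $q\in[0,\bar q]$.*

*(i) We have $\int_0^1\lfloor q\rfloor_{T_u}du\ge\frac1\lambda\big(q-\bar q/N_\lambda(m)\big)$, with equality if $q\ge\bar q/N_\lambda(m)$.*

*(ii) If $\lambda\ge1$, then $q-\lfloor q\rfloor_{T_u}\le\frac e\lambda\big((\lambda-1)q+\bar q/N_\lambda(m)\big)$ for every $u$.*

*(iii) Let $\tau\in[0,m]$ be random with $\Pr[\tau\ge t]=N_\lambda(m-t)/N_\lambda(m)$ for $t\in[0,m]$, and let $X_\lambda=N_\lambda(\tau)/N_\lambda(m)$. Every set $T\subset(0,1]$ of at most $m$ points satisfies*
$$\mathbb E\lfloor X_\lambda\rfloor_T\le\frac1\lambda\Big(\mathbb EX_\lambda-\frac1{N_\lambda(m)}\Big).$$

### 4.2 Bounded marginal cost ratios

**Theorem 4.4.** *Suppose $\underline c'$ takes values in $[\kappa_0,H\kappa_0]$, where $\kappa_0>0$ and $H>1$. There is a set $T$ of at most $m$ contacts, independent of the type distributions, such that*
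$$\Pi(M_T)\ge\mathrm{OPT}-\frac{\bar q\,\mathrm{Rev}\ln H}{m^2}.$$
*If the types are $\alpha$-strongly regular, then also $W(M_T)\ge\Gamma_\alpha\big(W^*-\bar q\,\mathbb E[\theta]\ln H/m^2\big)$.*

*The supremum of $(\mathrm{OPT}-\mathrm{OPT}_m)/(\bar q\,\mathrm{Rev})$ over instances with this bound $H$ is $\Theta(\min\{1/m,\ln H/m^2\})$, with absolute constants. The lower bound holds under MHR.*

The proof is in Appendix C.4.

### 4.3 Computation

As in LMX, we assume exact real arithmetic, evaluations of the cost and the quantiles, and an oracle returning $R(\kappa)$ and $Z(\kappa)$.

**Theorem 4.5.** *Given a separable instance, $m\ge1$ and $\varepsilon>0$, one can compute a strictly matched menu $M$ with at most $m$ positive qualities and*
$$\Pi(M)\ge\mathrm{OPT}-\frac{\bar q\,\mathrm{Rev}}{N_1(m)}-\varepsilon .$$
*If the types are $\alpha$-strongly regular, then also*
$$W(M)\ge\Gamma_\alpha\Big(W^*-\frac{e\,\bar q\,\mathbb E[\theta]}{N_1(m)}\Big)-\varepsilon .$$
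*The number of oracle calls, evaluations and operations is $O(m+n)$, where $n=\lceil\bar q\,\bar\theta/\varepsilon\rceil$.*

Under MHR the welfare is at least $W^*/(e-1)-0.8\,\bar q\,\mathbb E[\theta]/m-\varepsilon$. For comparison, Theorem 5.2 of LMX has welfare factor $1/e$ and error $\bar q\,\mathbb E[\theta]/m+\varepsilon$ in both objectives. It uses $O(n^2)$ oracle calls and $O(\min\{m,n\}n^2)$ operations.

**Step 1: A discrete renewal sequence.** Let $d=\lceil4\bar q\,\bar\theta/(m\varepsilon)\rceil$. Set $x_j=0$ for $j\le0$, and
$$x_{j+1}=1+\frac1d\sum_{i=j-d+1}^jx_i\qquad(j\ge0).$$
Compute the sequence up to $\bar x=x_{md+1}$.

**Step 2: Candidate grids.** For $j=1,\dots,d$, form $T^j=\{\bar q\,x_{j+id}/\bar x:\ 0\le i<m\}$.

**Step 3: Selection.** Return the most profitable of the menus $M_{T^j}$.

The analysis is in Appendix C.5.

## 5 Conclusion and Discussion

The factor $1/(e-1)$ does not depend on separability. It is one point of a tight family of guarantees, indexed by the curvature of marginal surplus and by the fraction of optimal profit earned. In separable markets with strongly regular types, short menus approach both optimal profit and the corresponding welfare factor.

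Three questions remain. We do not know whether the coefficient $e$ in (3) is optimal. We have not determined the distribution-free welfare ratio for exponents $1<\rho<2$. Our menu-size bounds use separability, and we leave their nonseparable analogues open.

## A Omitted Proofs in Section 2

*Proof of Lemma 2.1.* By single crossing, every selection of best offers is nondecreasing in $\theta$ and nonincreasing in $\mu$. In particular, only countably many types have ties.

**Implementation.** Post all qualities with prices and wages
$$p(q)=\int_0^qv\big(s,F^{-1}(1-z(s))\big)ds,\qquad w(q)=\int_0^qk\big(s,G^{-1}(z(s))\big)ds .$$
The marginal utility of consumer $\theta$ is nonnegative while $z(s)\ge1-F(\theta)$, and nonpositive afterwards. So the largest such $s$, or $0$ if there is none, is a best choice. The same holds for provider $\mu$ with the condition $z(s)\ge G(\mu)$.

Hence $\mathcal D=\mathcal S=z$, and Fubini's theorem gives profit $\Pi(z)$ and welfare $W(z)$. If $z$ is supported on $T$, almost all these choices lie in $T\cup\{0\}$, so the other offers can be removed.

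**Arbitrary menus.** Let $q_C$ be the consumer choice map and $U$ the indirect utility. Fix $\theta$ and a partition $\underline\theta=\theta_0<\dots<\theta_n=\theta$. Type $\theta_{i+1}$ can imitate $\theta_i$, so
$$U(\theta_{i+1})-U(\theta_i)\ge\int_0^{q_C(\theta_i)}[v(s,\theta_{i+1})-v(s,\theta_i)]\,ds .$$
Let $i(s)$ be the first index with $q_C(\theta_i)\ge s$. Summing and using $U(\underline\theta)\ge0$ gives
$$U(\theta)\ge\int_0^{q_C(\theta)}[v(s,\theta)-v(s,\theta_{i(s)})]\,ds .$$
As the mesh tends to zero, $\theta_{i(s)}\to F^{-1}(1-\mathcal D(s))$. By dominated convergence, type $\theta$ pays at most $\int_0^{q_C(\theta)}v(s,F^{-1}(1-\mathcal D(s)))\,ds$. Total payments are therefore at most $\int\mathcal D(s)\,v(s,F^{-1}(1-\mathcal D(s)))\,ds$.

The same argument, starting from $\bar\mu$, shows that total wages are at least $\int\mathcal S(s)\,k(s,G^{-1}(\mathcal S(s)))\,ds$. Put
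$$\Delta=\int_0^{\bar q}\int_{\mathcal D(s)}^{\mathcal S(s)}k(s,G^{-1}(u))\,du\,ds\ge0 .$$
Since $k$ is nondecreasing in type, wages are at least $\Delta+\int\mathcal D(s)\,k(s,G^{-1}(\mathcal D(s)))\,ds$. This proves the profit bound. The welfare identity follows from monotonicity of the choices and Fubini's theorem. ∎

## B Omitted Proofs in Section 3

Write $\ell=\ell_\alpha$. The function $P=1-\ell$ is decreasing and integrable at zero, with $P(1)=1$ and $P(e_\alpha)=0$. Also $uP(u)\to0$ as $u\to0$, and $(uP(u))'=-\alpha\ell(u)$. Thus $uP(u)$ rises from $0$ to its unique maximum $1$ at $u=1$, and $t$ is well defined. Direct integration gives
$$\eta+\int_t^{e_\alpha}P=e_\alpha-t^\alpha/\alpha. \tag{4}$$
Finally, for each $y>0$, $\ell(u/y)$ is an increasing affine function of $\ell(u)$.

### B.1 Proof of Lemma 3.2

For $u\ge0$ let
$$\Psi(u)=\int_u^{e_\alpha}P+(1+\gamma)\,uP(u).$$
Since $t^{\alpha-1}=1+(\alpha-1)\ell(t)$, we have $(1+\gamma)\alpha=1-1/\ell(t)$. Hence $\Psi'(u)=\ell(u)/\ell(t)-1$. As $\ell(t)<0$, the maximum of $\Psi$ is $\Psi(t)=K$. In particular $K\ge\Psi(1)>1+\gamma$, so $\bar y<1$.

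Suppose first that $x\le y$. Then $\bar y\le y$. Since $J$ is nonincreasing, the left side of (1) is at most
$$(x+\gamma y)J(y)\le K\bar yJ(\bar y).$$

Now suppose that $x>y$, so that $\bar y\in(0,1)$. A supporting line at $\bar y$ gives $h\ge0$ with
$$J(u)\le J(\bar y)-h\,\ell(u/\bar y)=J(\bar y)+h\,\big(P(u/\bar y)-1\big),\qquad u\in(0,1].$$
The left side of (1) is the integral of $J$ against a nonnegative measure on $(0,1]$ of total mass $x+\gamma y=K\bar y$. It is therefore at most
$$K\bar yJ(\bar y)+h\bar y\Big[\int_{y/\bar y}^{x/\bar y}P+(1+\gamma)\frac y{\bar y}P\Big(\frac y{\bar y}\Big)-K\Big].$$
Because $P$ changes sign at $e_\alpha$, replacing the upper limit by $e_\alpha$ cannot decrease the integral. The bracket is thus at most $\Psi(y/\bar y)-K\le0$. ∎

### B.2 Proof of Theorem 3.1

**Ratio bound.** Let $\eta<1$. Let $\mathcal D$ be the demand of $M$, and let $z$ be any trading distribution. Then $\bar z=(z+\gamma\mathcal D)/K$ is a trading distribution. Apply (1) to $J_q$ with $x=z(q)$ and $y=\mathcal D(q)$, and integrate over $q$:
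$$W(z)-W(\mathcal D)+(1+\gamma)\Pi(\mathcal D)\le K\,\Pi(\bar z)\le K\,\mathrm{OPT}.$$
By Lemma 2.1(ii), replacing $\mathcal D$ by $M$ lowers the left side by at least $\gamma\Delta\ge0$. Taking the supremum over $z$ gives
$$W^*-W(M)+(1+\gamma)\Pi(M)\le D\cdot\mathrm{OPT}+(1+\gamma)\,\eta\,\mathrm{OPT}.$$
Since $\eta\,\mathrm{OPT}\le\Pi(M)\le W(M)$,
$$W^*-W(M)\le D\cdot\mathrm{OPT}\le\frac D\eta\,W(M).$$
By (4), this says $W(M)\ge\Gamma_\alpha(\eta)W^*$. The case $\eta=1$ follows by letting $\eta\uparrow1$.

**Tightness.** Take $\bar q=1$, $c(q)=q$, and for $\delta>0$,
$$G^{-1}(y)=\delta y^\alpha,\qquad F^{-1}(1-y)=\min\{P(t)+\delta(1-y^\alpha),\ P(e_\alpha y)\}.$$
The derivative of $y^\alpha$ with respect to $\ell(y)$ is $\alpha y$, so $y^\alpha$ is convex in $\ell(y)$. Also $P(e_\alpha y)$ is affine in $\ell(y)$. The types are therefore $\alpha$-strongly regular.

As $\delta\to0$, marginal surplus converges uniformly to $\min\{P(t),P(e_\alpha y)\}$. The limiting profit contribution has the unique maximizer $y=1/e_\alpha$. Using (4),
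$$\mathrm{OPT}\to\frac1{e_\alpha},\qquad W^*\to\frac{e_\alpha-t^\alpha/\alpha}{e_\alpha}.$$

If $\eta<1$, fix $t'\in(t,1)$ and use the constant mass $t'/e_\alpha$. Its profit fraction tends to $t'P(t')>\eta$, and its welfare tends to $(\eta+\int_t^{t'}P)/e_\alpha$. Letting $t'\downarrow t$ gives the ratio $\Gamma_\alpha(\eta)$.

If $\eta=1$, the profit-maximizing masses converge to $1/e_\alpha$. Their welfare tends to $1/e_\alpha$, which gives the ratio $\Gamma_\alpha$. ∎

### B.3 Proof of Theorem 3.3

Let $\beta=1/(\rho-1)\in(0,1]$, so that $\beta/(1+\beta)=1/\rho$. Let $r(y)=F^{-1}(1-y)/G^{-1}(y)$. This function is continuous and decreasing, it is positive on $[0,1)$, and $a=rb$.

**Two deviations.** By Lemma 2.1, the demand $z$ of a profit-optimal menu $M$ maximizes $\Pi(\cdot)$, and $W(M)=W(z)$. Let $x(y)=\sup(\{0\}\cup\{q:z(q)\ge y\})$ be the quality traded at rank $y\in(0,1]$. The functions $a,b$ are continuous and of bounded variation, and Fubini's theorem gives
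$$\Pi(z)=\int x\,da-\int c(x)\,db,\qquad W(z)=\int\big(rx-c(x)\big)\,G^{-1}(y)\,dy .$$
Every nonincreasing function with values in $[0,\bar q]$ arises as such an $x$, up to countably many points.

Marginal surplus is negative above quality $r(0)^\beta<\bar q$, so optimality forces $x\le r(0)^\beta$. Hence $x+\epsilon r^\beta$ and $(1-\epsilon)x$ are admissible for small $\epsilon>0$. Differentiating at $\epsilon=0$,
$$\int r^\beta\,da\le\int r^\beta c'(x)\,db,\qquad \int x\,c'(x)\,db\le\int x\,da. \tag{5}$$

**Ratio bound.** Put $\phi=c'(x)/r$, so that $x=(\phi r)^\beta$. Define the measures $d\nu=r^{1+\beta}db$ and $d\nu_0=r^{1+\beta}G^{-1}(y)\,dy$. Since $G^{-1}$ is increasing, $\nu_0\le\nu$. Integration by parts gives
$$\int r^\beta\,d(rb)=\frac1\rho\int d\nu+\frac{b(1)\,r(1)^{1+\beta}}{1+\beta}\ge\frac1\rho\int d\nu .$$
Also $da\le F^{-1}(1-y)\,dy$. So (5) implies
$$\int\Big(\phi-\frac1\rho\Big)d\nu\ge0,\qquad \int\phi^{1+\beta}d\nu\le\int\phi^\beta d\nu_0 .$$
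Young's inequality gives $\phi\le\phi^{1+\beta}+1/\rho$. Therefore
$$\int\phi^\beta d\nu_0\ge\int\Big(\phi^{1+\beta}-\phi+\frac1\rho\Big)d\nu\ge\int\Big(\phi^{1+\beta}-\phi+\frac1\rho\Big)d\nu_0 .$$
The weighted AM–GM inequality gives $\phi\le\beta\phi^\beta+(1-\beta)\phi^{1+\beta}$. Substituting this bound,
$$(1+\beta)W(z)=\int\big[(1+\beta)\phi^\beta-\beta\phi^{1+\beta}\big]d\nu_0\ge\frac1\rho\int d\nu_0 .$$
The integrand in brackets is largest at $\phi=1$, so $(1+\beta)W^*=\int d\nu_0$. Thus $W(M)\ge W^*/\rho$.

**Tightness.** Let $\bar q=2$ and $\xi,\delta\in(0,1)$. Take
$$G^{-1}(y)=1+\delta y,\qquad F^{-1}(1-y)=\min\{1,\xi/y\}+\delta(1-y).$$
As $\delta\to0$, the profit contribution tends uniformly to $\min\{y,\xi\}-c'(q)y$. Its unique maximizer is $\xi$ for $0<q<1$ and $0$ for $q>1$. Hence $(1+\beta)W(z^\Pi)\to\xi$, while
$$(1+\beta)W^*\to\int_0^1\min\{1,\xi/y\}^{1+\beta}dy=\xi\Big(1+\frac{1-\xi^\beta}\beta\Big).$$
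As $\xi\to0$, the ratio tends to $1/\rho$. ∎

## C Omitted Proofs in Section 4

We record a consequence of Theorem 2.2. If $0<\kappa<\kappa'$, $y=Z(\kappa)$ and $y'=Z(\kappa')$, then $a(y)-a(y')\ge\kappa\,(b(y)-b(y'))\ge0$. Thus
$$a(Z(\kappa))\text{ is nonincreasing in }\kappa. \tag{6}$$
The same holds for $A$ evaluated at the largest welfare maximizer.

### C.1 Menus on a given quality set

**Lemma C.1.** *If $z$ is supported on $T$, then $\Pi(M_T)\ge\Pi(z)$. If the types are $\alpha$-strongly regular, then also $W(M_T)\ge\Gamma_\alpha W(z)$.*

*Proof.* Restrict qualities to $[0,\max T]$, and replace $c$ by its linear interpolation on $T\cup\{0\}$. This changes neither objective for trading distributions supported on $T$. By Theorem 2.2, $M_T$ is profit-optimal in the new instance. The welfare bound follows from Theorem 3.1 applied to that instance. ∎

### C.2 Proof of Lemma 4.3

Write $N=N_\lambda$ and $g(t)=N(t)-N(t-1)$. The function $N$ vanishes on $(-\infty,0)$ and equals $e^{\lambda t}$ on $[0,1]$. It is continuous and strictly increasing on $[0,\infty)$. Conditioning on $U_1$ gives
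$$N(t)=1+\lambda\int_{t-1}^tN(s)\,ds,\qquad t\ge0. \tag{7}$$
So the measure $\nu=dN$ has a unit atom at $0$ and density $\lambda g$ on $(0,\infty)$.

**Part (i).** For $q<\bar q/N(m)$, both (i) and (ii) are immediate. Otherwise write $q=\bar qN(t)/N(m)$ with $t\in[0,m]$. Then $\lfloor q\rfloor_{T_u}=\bar qN(t_u)/N(m)$, where $t_u$ is the point of $u+\mathbb Z$ in $(t-1,t]$. When $u$ is uniform, so is $t_u$, and (7) gives (i).

**Part (ii).** The rounding loss is at most $\bar q\,g(t)/N(m)$. It suffices to show that
$$f(t)=e\big(1+(\lambda-1)N(t)\big)-\lambda g(t)$$
is positive for $t\ge0$. On $[0,1)$,
$$e^{-\lambda t}f(t)>e^{1-\lambda}+e(\lambda-1)-\lambda\ge(2-\lambda)+2(\lambda-1)-\lambda=0 .$$
On $[1,\infty)$, $f$ is continuous, and (7) gives $f(t)=\lambda\int_{t-1}^tf$. So there can be no first point at which $f\le0$.

**Part (iii).** Let $\tilde\nu$ be the image of $\nu|_{[0,m]}$ under $t\mapsto m-t$. Then $\tau$ has law $\tilde\nu/N(m)$. For $p\in[0,m]$ define
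$$I(p)=\int_{[p,p+1)}\big(N(p)-N(r-1)\big)\,\tilde\nu(dr)=(\nu\otimes\tilde\nu)\{(t,r):r-1<t\le p\le r\}.$$
We claim that $I$ is constant. Among the pairs with $t\le r<t+1$, take those with $t\le p$ and remove those with $r<p$. Since $\tilde\nu([t,t+1))=g(m-t)$ and $\nu((r-1,r])=g(r)$,
$$I(p)=\Big[g(m)+\lambda\int_0^pg(t)g(m-t)\,dt\Big]-\lambda\int_0^pg(r)g(m-r)\,dr=g(m).$$

Raising the points of $T$ that lie below $1/N(m)$ to $1/N(m)$ cannot decrease $\lfloor X_\lambda\rfloor_T$. So assume $T=\{N(p)/N(m):p\in E\}$, where $E\subset[0,m]$ and $|E|\le m$. Pointwise,
$$N(m)\lfloor X_\lambda\rfloor_T\le N(\tau-1)+\sum_{p\in E\cap(\tau-1,\tau]}\big(N(p)-N(\tau-1)\big).$$
Taking expectations,
$$N(m)\,\mathbb E\lfloor X_\lambda\rfloor_T\le\mathbb EN(\tau-1)+\frac{m\,g(m)}{N(m)}.$$
Both inequalities are equalities for $E=\{u,u+1,\dots,u+m-1\}$. Hence, with $\bar q=1$, we have $\mathbb E\lfloor X_\lambda\rfloor_T\le\mathbb E\lfloor X_\lambda\rfloor_{T_u}$ for every $u$. Average over $u$ and use the equality case of (i). ∎

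### C.3 Proofs of Theorem 4.1 and Corollary 4.2

**The guarantee.** Raise each point of $T_u$ to the least contact at or above it. Call the resulting set $T_u^+=\{q_1<\dots<q_n\}$, and let $q_0=0$. The chord slope $\kappa_i$ of $c$ on $[q_{i-1},q_i]$ is the average of $\underline c'$ there. These slopes are nondecreasing, so the largest maximizers at these slopes form trading distributions supported on $T_u^+$. Lemma C.1 gives
$$\Pi(M_{T_u^+})\ge\sum_i(q_i-q_{i-1})R(\kappa_i),\qquad W(M_{T_u^+})\ge\Gamma_\alpha\sum_i(q_i-q_{i-1})\Omega(\kappa_i),$$
where the second inequality assumes strong regularity.

Let $\Phi$ be $R$ or $\Omega$. Both are nonnegative and nonincreasing. For $0<s\le\Phi(0)$ put
$$Y(s)=\sup\big(\{0\}\cup\{q\in(0,\bar q):\Phi(\underline c'(q))\ge s\}\big).$$
By Theorem 2.2, $\int_0^{\Phi(0)}Y(s)\,ds$ equals $\mathrm{OPT}$ or $W^*$, respectively.

Each $Y(s)$ is a contact, because $\underline c'$ is constant on noncontact intervals. Therefore $\lfloor Y(s)\rfloor_{T_u^+}\ge\lfloor Y(s)\rfloor_{T_u}$. Moreover, $q_i\le Y(s)$ implies $\Phi(\kappa_i)\ge s$. Integrating over $s$,
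$$\sum_i(q_i-q_{i-1})\Phi(\kappa_i)\ge\int_0^{\Phi(0)}\lfloor Y(s)\rfloor_{T_u}\,ds .$$
For $\Phi=R$, Lemma 4.3(i) shows that some $u$ achieves (2). For $\Phi=\Omega$, Lemma 4.3(ii) shows that every $u$ achieves (3).

**Tightness: choice of $\lambda$.** The mean
$$\mathbb EX_\lambda=\frac1{N(m)^2}\Big[N(m)+\lambda\int_0^mN(r)g(m-r)\,dr\Big]$$
is continuous in $\lambda$. It tends to $1$ as $\lambda\to0$, since $X_\lambda\ge1/N(m)\to1$.

By (7), $N(m)\ge\frac\lambda2N(m-\frac12)$. Also $\Pr[\tau\ge m-\frac12]=N(\frac12)/N(m)\le e^{-\lambda/2}$. Thus $\mathbb EX_\lambda\le2/\lambda+e^{-\lambda/2}$, which tends to $0$ as $\lambda\to\infty$. We may therefore fix $\lambda$ with $\mathbb EX_\lambda=x$.

**Tightness: the instances.** The function $h(q)=\Pr[X_\lambda\ge q]$ is continuous, nonincreasing and positive on $[0,1]$. Let $\hat a(y)=\max_{[0,y]}a$, and let $\zeta(q)$ be the least $y$ with $\hat a(y)=\mathrm{Rev}\cdot h(q)$. Then $\zeta$ is nonincreasing and $\zeta(1)>0$. For integers $n\ge1$ take
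$$\bar q=1,\qquad G_n^{-1}(y)=y^n,\qquad c_n'(q)=\frac{\zeta(q)^{-n}}n .$$
These costs are convex and the providers satisfy MHR. Let $R_n$ be the corresponding function $R$.

Fix $\delta\in(0,1]$. At slope $\delta c_n'(q)$, mass $y$ incurs expenditure $\frac\delta n\,y\,(y/\zeta(q))^n$. This is at most $1/n$ for $y\le\zeta(q)$. For any $\epsilon>0$, it tends to infinity uniformly over $q$ and $y\ge(1+\epsilon)\zeta(q)$. Since $\hat a$ is uniformly continuous,
$$R_n(\delta c_n'(q))\to\mathrm{Rev}\cdot h(q)\quad\text{uniformly in }q. \tag{8}$$
Taking $\delta=1$ gives $\mathrm{OPT}\to\mathrm{Rev}\cdot x$.

Now consider a feasible menu whose positive qualities form a set $T=\{q_1<q_2<\cdots\}$ of size at most $m$, and let $q_0=0$. Its demand is supported on $T$. A block $(q_{i-1},q_i]$ shorter than $\delta$ contributes at most $\delta\,\mathrm{Rev}$ to profit. Any other block has chord slope at least $\delta c_n'(q_i-\delta)$. By (8), it contributes at most $(q_i-q_{i-1})\big(\mathrm{Rev}\cdot h(q_i-\delta)+o(1)\big)$, uniformly over $T$.

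We have $\sum_i(q_i-q_{i-1})h(q_i)=\mathbb E\lfloor X_\lambda\rfloor_T$. Let $n\to\infty$ and then $\delta\to0$. Uniform continuity of $h$ and Lemma 4.3(iii) give
$$\limsup_n\frac{\mathrm{OPT}_m}{\mathrm{Rev}}\le\frac1\lambda\Big(x-\frac1{N_\lambda(m)}\Big).$$
By (2), the lower limit is at least the supremum of this expression over all $\lambda>0$. So the limit exists and equals the stated maximum. ∎

*Proof of Corollary 4.2.* Take $\lambda=(1+\Lambda)^{1/(2m)}$, and let $\sigma$ be the number of draws needed for the sum of the $U_i$ to exceed $m$. Since $\mathbb E\sigma>2m$, Jensen's inequality gives
$$N_\lambda(m)=\frac{\mathbb E\lambda^\sigma-1}{\lambda-1}\ge\frac\Lambda{\lambda-1}.$$
Hence
$$\frac{\bar q\,\mathrm{Rev}}{N_\lambda(m)}\le\frac{\bar q\,\mathbb E[\theta]}{N_\lambda(m)}\le(\lambda-1)\mathrm{OPT}\le(\lambda-1)W^* .$$
Substitute into (2) and (3), and use $2(\lambda-1)/\lambda\le2\ln\lambda=\ln(1+\Lambda)/m$. ∎

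### C.4 Proof of Theorem 4.4

**The guarantee.** Let $L=\ln H$. Fill in the jumps of the graph of $\underline c'$ to obtain a continuous monotone curve from $(0,\kappa_0)$ to $(\bar q,H\kappa_0)$. Along it, $q/\bar q+\ln(\kappa/\kappa_0)/L$ rises from $0$ to $2$. For $i=0,\dots,m$, let $(q_i,\kappa_i)$ be the point where this quantity equals $2i/m$. By AM–GM,
$$(q_i-q_{i-1})\ln\frac{\kappa_i}{\kappa_{i-1}}\le\frac{\bar qL}{m^2}. \tag{9}$$

Set $s_0=0$, and $s_i=\sup(\{0\}\cup\{q:\underline c'(q)\le\kappa_i\})$ for $i\ge1$. These are contacts, with $s_i\ge q_i$ and $s_m=\bar q$. Let $T$ consist of the positive ones. Put $y_i=Z(\kappa_i)$, and let $z=y_i$ on $(s_{i-1},s_i]$. Since $z$ is supported on contacts, we may evaluate it with $\underline c$ in place of $c$.

For $q\in(s_{i-1},s_i)$, the slope $\kappa=\underline c'(q)$ lies in $[\kappa_{i-1},\kappa_i]$. If $\kappa=\kappa_i$, no profit is lost at $q$. Otherwise $q\in[q_{i-1},q_i]$. With $y=Z(\kappa)$, optimality of $y_i$ gives $a(y)-a(y_i)\le\kappa_i(b(y)-b(y_i))$. By (6), the loss at $q$ is then at most
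$$\big(a(y)-a(y_i)\big)\Big(1-\frac\kappa{\kappa_i}\Big)\le\big(a(y_{i-1})-a(y_i)\big)\ln\frac{\kappa_i}{\kappa_{i-1}} .$$
Integrate, apply (9), and sum over $i$. This gives $\mathrm{OPT}-\Pi(z)\le\bar q\,\mathrm{Rev}\,L/m^2$.

The same argument with $A,B$ in place of $a,b$ gives $z'$ supported on the same $T$ with $W^*-W(z')\le\bar q\,\mathbb E[\theta]L/m^2$. Lemma C.1 yields both guarantees. The upper bound $O(1/m)$ is (2) with $\lambda=1$.

**Tightness.** Take $\bar q=1$, $c'(q)=H^q$ and $G^{-1}(y)=(H^y-1)/(HLy)$. The last function is a power series in $y$ with positive coefficients. It is therefore convex in $\ln y$, and $G$ satisfies MHR.

Let consumers be uniform on $[1-\delta,1]$. Then $\mathrm{Rev}\le1$, and replacing $a(y)$ by $y$ changes every $\Pi(z)$ by at most $\delta$. As $\delta$ is arbitrary, we compute with $a(y)=y$. For $\kappa\in[1,H]$, the optimal mass is $1-\ln\kappa/L$, and
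$$R(\kappa)=1-\frac{1+\ln\kappa}L+\frac\kappa{HL}.$$
On a block of length $\omega$ and mean slope $\bar\kappa$, a constant mass earns at most $\omega R(\bar\kappa)$. This falls short of the integral of $R(H^q)$ over the block by
$$\frac\omega L\,\psi\Big(\frac{L\omega}2\Big),\qquad\text{where }\psi(s)=\ln\frac{\sinh s}s .$$
A menu with $m$ qualities splits $[0,1]$ into at most $m+1$ blocks of constant demand. Those of length at least $1/(2m+2)$ cover at least half the interval. Since $\psi$ is increasing, the loss is at least
$$\frac1{2L}\,\psi\Big(\frac L{4m+4}\Big).$$
Finally $\psi(s)=\Theta(\min\{s,s^2\})$, which proves the lower bound. ∎

### C.5 Proof of Theorem 4.5

**The sequence.** Let $g_j=x_j-x_{j-d}$. For $j\ge1$ we have $x_{j+1}-x_j=g_j/d$. Hence $g_j=(1+1/d)^{j-1}<e$ for $1\le j\le d$. For $j>d$, $g_j$ is the average of its $d$ predecessors. So $0<g_j<e$ for all $j\ge1$.

Write $N=N_1$. The proof of Lemma 4.3(ii) gives $N(t)-N(t-1)\le e$. Bounding the integral in (7) by a right Riemann sum,
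$$N\Big(\frac jd\Big)\le1+\frac ed+\frac1d\sum_{i=j-d+1}^jN\Big(\frac{i-1}d\Big).$$
By induction, $N(j/d)\le(1+e/d)\,x_{j+1}$. In particular,
$$\frac1{\bar x}\le\frac{1+e/d}{N(m)}. \tag{10}$$

**Rounding one quality.** Given $q\in[0,\bar q]$, choose $l\in\{0,\dots,md\}$ with $x_l\le q\bar x/\bar q\le x_{l+1}$. The indices $l-d+1,\dots,l$ meet every residue class modulo $d$ once. By the recursion, the average of $q-\lfloor q\rfloor_{T^j}$ over $j$ is at most $\bar q/\bar x$. For each single $j$, this loss is at most $\bar q\,g_{l+1}/\bar x\le e\bar q/\bar x$.

**Error analysis.** For a trading distribution $z$, let $z_T(q)=z(\min\{s\in T:s\ge q\})$, with $z_T=0$ above $\max T$. Then $z_T$ is supported on $T$ and $z_T\le z$. So wages and production costs do not increase.

By (6), $a(z^\Pi(q))$ is nonincreasing and left-continuous, with values in $[0,\mathrm{Rev}]$. Let $Y(s)$ be the largest quality at which it is at least $s$, or $0$ if there is none. The revenue lost by passing from $z^\Pi$ to $z^\Pi_T$ is
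$$\int_0^{\mathrm{Rev}}\big(Y(s)-\lfloor Y(s)\rfloor_T\big)\,ds .$$
For some $T=T^j$, this is at most $\bar q\,\mathrm{Rev}/\bar x$. The same identity for $A(z^W(q))$ shows that $W(z^W_{T^j})\ge W^*-e\bar q\,\mathbb E[\theta]/\bar x$ for every $j$, including the selected one.

Now apply Lemma C.1 and (10). The extra error caused by the term $e/d$ is at most $e^2\bar q\,\bar\theta/(2md)\le\varepsilon$ in either objective.

**Complexity.** A running sum computes the sequence in $O(md)$ operations. Each candidate grid is already sorted, so its hull, masses and transfers take $O(m)$ operations, evaluations and oracle calls. The total is $O(md)=O(m+n)$. ∎
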